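# Strings, Bends and Local Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Davies and Kovac on the taut string in a tube of radius $C/\sqrt n$. The design is equidistant, the errors are i.i.d. and centred, and the regression function has a bounded second derivative and finitely many critical points, all interior and non-degenerate. One elementary inequality at the bends of the string yields the number of local extremes, the position and length of the intervals where they are attained, and the error on these intervals. This holds for every fixed $C>0$ and needs only a finite variance. For sub-Gaussian errors we also obtain the spacing of the knots and the local rate $|f'(t)|^{1/3}(\log n/n)^{1/3}$ away from these intervals and the boundary. The original statement needs two corrections: a constant 6 must be 24, and its boundary margin is valid when the string ends on the appropriate sides of the tube but not when it ends at the centre.

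Section 1 explains the idea and its relation to earlier work. The results are stated and compared with the original ones in Section 2. A brief conclusion follows in Section 3, and Section 4 holds the proofs.

## 1 Introduction

### 1.1 The problem

Suppose that values $Y_1,\dots,Y_n$ are observed at the points $j/n$ of $[0,1]$. The taut string method integrates the data, surrounds the result by a tube, and uses the derivative of the shortest path through the tube as a regression function.

The main result of Davies and Kovac (1999) on this method is their five-part Theorem 3.2, which describes the fit at and between its local extremes. It rests on their Theorem 3.1, by which the number and location of the extremes are estimated consistently. We prove both, starting from the definition of the string. All references to their statements are to the 1999 text, a revised version of which appeared as Davies and Kovac (2001).

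### 1.2 Test beds

Throughout, the data follow the model

$$Y_j=f(j/n)+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

with a fixed function $f$ and i.i.d. errors $\varepsilon_j$. We fix $C>0$ and write

$$\lambda=\frac{C}{\sqrt n},\qquad \rho=\frac{\log n}{n}.$$

### 1.3 Bends

Where the string bends upwards it touches the upper side of the tube. As long as it remains convex, its outgoing slope is therefore at most a local mean of the data. Near an extreme value convexity is lost. But the string can lose it only by crossing the tube, and over a short interval a crossing outweighs the noise. The resulting bound in terms of $f$ thus holds without any knowledge of the shape of the string. This is Lemma 4.1.

The lemma excludes spurious extremes directly. It also shows that an extreme value of the fit is nearly equal to $f$ at both ends of its interval. The fit therefore cuts a cap off the graph of $f$. The cap is nearly parabolic and has area nearly $2\lambda$, which determines its position, width and height together.

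### 1.4 Previous work

For monotone regression the taut string is the greatest convex minorant (Barlow et al., 1972; Leurgans, 1982). Knot spacings in that setting are bounded by Durot, Kulikov and Lopuhaä (2012). Mammen and van de Geer (1997) identify the general taut string with a total variation penalised least squares fit and describe its structure.

Davies and Kovac (1999) obtain the modality from the fact that the string minimises it within the tube. This requires the tube to contain the integral of $f$, and hence $C\to\infty$. They then locate the knots as extremisers of randomly perturbed chord slopes. We use neither step. We do take two things from them: the control of the noise by its modulus of continuity, and the comparison of the slope at a knot with chords on either side. In their proof of part (d) they apply this comparison at knots which do not delimit an extreme value. Lemma 4.1 removes that restriction.

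Summing residuals over an interval and using the signs of the jumps at its ends is also a known device. Dümbgen and Kovac (2009) characterise the fit by such inequalities, and obtain uniform rates and a bound for the underestimation of peaks. Chatterjee (2024) derives an exact minmax formula and pointwise risk bounds in this way. Lemma 4.1 is a one-sided relative of these inequalities. Ghoshal, Goswami and Chatterjee (2026) use the minmax formula, with fixed $C$, to find limit laws for piecewise constant signals. We know of no proof of the complete five-part theorem other than that of Davies and Kovac.

## 2 The taut string method

### 2.1 Tubes, knots and end points

Put $f^\circ(t)=\int_0^tf$, and let $Y^\circ$ be the linear interpolant of the values $Y^\circ(j/n)=n^{-1}\sum_{i\le j}Y_i$, $0\le j\le n$. The *taut string* $S^\circ$ is the function with the shortest graph among those which stay within $\lambda$ of $Y^\circ$ and have prescribed values at 0 and 1. It is a polygon with vertices at design points. We write $S$ for its derivative, with either one-sided value at a vertex, and

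$$R=S^\circ-Y^\circ .$$

A *knot* is a point with $|R|=\lambda$, and a *bend* is a point where $S$ jumps. We have

$$|R|\le\lambda,\qquad R=\lambda\ \text{ where $S$ jumps up},\qquad R=-\lambda\ \text{ where $S$ jumps down}, \tag{2}$$

since otherwise raising or lowering a vertex would shorten the string. No other property of the string will be used.

The bends divide $[0,1]$ into closed intervals, called *pieces*. A piece whose ends are bends of opposite directions is an *extreme interval*. These are the intervals where $S$ has its local maxima and minima.

We call the string *admissible* if

$$R(0)f'(0)\ge0\quad\text{and}\quad R(1)f'(1)\ge0. \tag{3}$$

This covers both conventions that occur in Davies and Kovac (1999).

- The *centred* string has $R(0)=R(1)=0$. Their algorithm starts the string in this way.
- The *side-anchored* string has $R(x)=\lambda\operatorname{sgn}f'(x)$ for $x=0,1$. Their proof starts the string in this way, by taking an initially convex string to be the convex minorant of the upper side.

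Side-anchoring requires no knowledge of $f$. By Theorem 2.1, with probability tending to one the first and last bends of the centred string lie on the required sides.

### 2.2 Behaviour on test beds

The assertions below hold simultaneously for all admissible strings, so the end points may depend on the data.

**Theorem 2.1** *In the model (1) suppose that*

- *$f$ has a bounded derivative on $[0,1]$, which vanishes only at $k\ge0$ local extremes $0<\tau_1<\dots<\tau_k<1$,*
- *the errors have mean zero and finite variance.*

*Then for each $C>0$ there are numbers $\delta_n\to0$ such that, with probability tending to one, every admissible string has exactly $k$ extreme intervals $I_1,\dots,I_k$, these satisfy $I_i\subset[\tau_i-2\delta_n,\tau_i+2\delta_n]$, and $S$ rises and falls in the same order as $f$.*

From now on $A$ stands for positive constants, not always the same, determined by $f$ and the error distribution. Terms $o(\cdot)$ and $O(\cdot)$ have non-random bounds, which may depend on $C$.

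**Theorem 2.2** *Suppose in addition that*

- *$f$ has a bounded second derivative with $\kappa_i=|f''(\tau_i)|>0$ for all $i$,*
- *the errors are sub-Gaussian: $\mathbf E\exp(s\varepsilon_1)\le\exp(\mu s^2)$ for some $\mu>0$ and all real $s$.*

*Then for each $C>0$, with probability tending to one, every admissible string has the following properties.*

*(a) $\tau_i\in I_i$ for all $i$. Indeed the midpoint of $I_i$ is $\tau_i+o(|I_i|)$.*

*(b) $|I_i|=(1+o(1))\,(24C)^{1/3}\kappa_i^{-1/3}n^{-1/6}$.*

*(c) If $x<x'$ are knots in the same non-extreme piece, in particular if they are successive knots outside $\bigcup_iI_i$, then*

$$x'-x\le A|f'(t)|^{-2/3}\rho^{1/3}\qquad\text{for all }t\in[x,x'].$$

*(d) For all $t\in[\beta_n,1-\beta_n]\setminus\bigcup_iI_i$,*

$$|S(t)-f(t)|\le A|f'(t)|^{1/3}\rho^{1/3}.$$

*Here $\beta_n=A\rho^{1/3}$ for the side-anchored string and $\beta_n=A\sqrt\lambda$ for the other admissible strings.*

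*(e) $\displaystyle\sup_{t\in I_i}|S(t)-f(t)|=(1+o(1))\,\tfrac12(9\kappa_i)^{1/3}C^{2/3}n^{-1/3}$.*

*Parts (a), (b) and (e) remain true without the sub-Gaussian assumption.*

### 2.3 Comparison with the original statement

Theorems 2.1 and 2.2 correspond to Theorems 3.1 and 3.2 of Davies and Kovac, with the same lettering. Their assertions of the form $\lim_{C\to\infty}\liminf_{n\to\infty}\mathbf P(\cdots)=1$ follow because the inner limit is already 1 for each $C$. We depart from their wording in three places, where the literal statement is false. The first two are corrections and the third is a matter of reading.

1. Their part (b) has $6C$ in place of $24C$. The calculation behind it moves the left end of $I_i$ to $\tau_i$, whereas $\tau_i$ is asymptotically the midpoint.
2. Their part (d) has the margin $A\rho^{1/3}$ and does not specify the end points. We prove this margin for the side-anchored string. For the centred string the error is at least of order $n^{-1/4}$ on a boundary layer of width of order $n^{-1/4}$, so the margin $A\sqrt\lambda$ has the right order.
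3. They write the sub-Gaussian condition for $s>0$ only, but use it to bound increments of both signs. We take the usual two-sided meaning. Under the one-sided condition the uniform bound (d) can fail.

The negative claims in 2 and 3 are verified in Section 4.5.

## 3 Conclusion

Under the stated assumptions, the behaviour of the taut string follows from the contact rule (2) and the modulus of continuity of the integrated noise. Once the slopes at the bends are controlled, no optimisation problem has to be analysed. The only results quoted are Donsker's theorem and the Chernoff bound. The run method and the wavelet results of Davies and Kovac are not treated here.

## 4 Proofs

### 4.1 An inequality at the bends

Put $E=Y^\circ-f^\circ$ and $w(h)=\sup_{|s-t|\le h}|E(s)-E(t)|$. Since $S^\circ-f^\circ=R+E$,

$$\left|\int_a^b(S-f)-\bigl(R(b)-R(a)\bigr)\right|\le w(b-a),\qquad 0\le a<b\le1. \tag{4}$$

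All intervals are understood to be intersected with $[0,1]$. Changing the signs of $f$, $Y^\circ$ and $S^\circ$ preserves (2)–(4), so every statement below has a counterpart with up and down interchanged.

**Lemma 4.1** *Let $R(x)=\lambda$, $h>0$ and $w(h)\le\lambda$. Then*

$$S(x+)\le\max_{[x,x+h]}f+\frac{w(h)}h\qquad\text{if }x+h\le1\text{ or }R(1)\le0, \tag{5}$$

$$S(x-)\ge\min_{[x-h,x]}f-\frac{w(h)}h\qquad\text{if }x-h\ge0\text{ or }R(0)\le0. \tag{6}$$

*Proof.* Let $y$ be the first point of $(x,x+h]$ with $R(y)\le0$, or $y=x+h$ if there is none. The condition in (5) ensures $y\le1$. By (2), $S$ has no downward jump in $(x,y)$, so (4) gives

$$(y-x)\Bigl(S(x+)-\max_{[x,x+h]}f\Bigr)\le\int_x^y(S-f)\le R(y)-\lambda+w(h).$$

If $R(y)\le0$, the right side is at most 0. Otherwise $y-x=h$ and the right side is at most $w(h)$. This proves (5), and the same argument to the left of $x$ proves (6). $\square$

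At an upward bend $S(x-)<S(x+)$, so (5) and (6) enclose both slopes. Downward bends follow by a change of sign. Hence at *every* bend $x\in[h,1-h]$, provided $w(h)\le\lambda$,

$$|S(x\pm)-f(x)|\le h\sup_{[x-h,x+h]}|f'|+\frac{w(h)}h. \tag{7}$$

### 4.2 The noise

The function $E$ differs from the integrated errors $\varepsilon^\circ$, defined like $Y^\circ$, by a function with Lipschitz constant $\sup|f'|/n$. By Donsker's theorem (Billingsley, 1968), for centred i.i.d. errors of finite variance $\sqrt n\,\varepsilon^\circ$ converges weakly in $C[0,1]$ to a multiple of Brownian motion. Consequently $\sqrt n\,w(1)$ is bounded in probability, and $\sqrt n\,w(h_n)\to0$ in probability whenever $h_n\to0$.

Let $\gamma_n=\lambda+n^{-1/4}$, and let $\delta_n$ be the supremum of the lengths of the intervals on which $f^\circ$ is within $\gamma_n$ of an affine function. Then $\delta_n\to0$, for otherwise, by compactness, $f^\circ$ would be affine on some interval. If $\eta_n\in(0,1)$ tends to zero slowly enough, the event

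$$\Omega_n=\{w(1)\le n^{-1/4},\ \ w(\delta_n)\le\eta_n^2\lambda\}$$

has probability tending to one. On it $|S^\circ-f^\circ|\le\gamma_n$, so the length $\ell$ of any piece satisfies

$$\ell\le\delta_n,\qquad w(\ell)\le\eta_n^2\lambda<\lambda. \tag{8}$$

For sub-Gaussian errors the Chernoff bound gives

$$\mathbf P\Bigl(|\varepsilon_{p+1}+\dots+\varepsilon_q|>\sqrt{12\mu(q-p)\log n}\Bigr)\le2n^{-3}.$$

So with probability at least $1-2/n$, the increment of $\varepsilon^\circ$ over every interval $[p/n,q/n]$ is at most $\sqrt{12\mu u\rho}$ in absolute value, where $u$ is its length. By linearity the same then holds for subintervals of a cell $[(j-1)/n,j/n]$. Any interval splits into at most three intervals of these kinds, whence

$$w(h)\le A\sqrt{h\rho}\qquad\text{for all }h>0. \tag{9}$$

The rest of the argument is deterministic. We work on $\Omega_n$ with $n$ large, and assume (9) only for parts (c) and (d).

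### 4.3 Proof of Theorem 2.1

Let $S$ have a local maximum with value $c$ on the piece $[a,b]$ of length $\ell$. Then $R(a)=\lambda$ and $R(b)=-\lambda$, so by (4) and (8)

$$\ell\Bigl(\max_{[a,b]}f-c\Bigr)\ge\int_a^b(f-c)\ge2\lambda-w(\ell)>w(\ell).$$

Suppose that none of the local maxima $\tau_i$ of $f$ lies in $[a-\ell,b+\ell]$. Then the maximum of $f$ over $[a,b]$ is attained at an end, say at $a$, the other case being symmetric. Moreover $f$ decreases on $[a-\ell,a]$. If $a-\ell<0$, this and (3) give $R(0)\le0$. Thus (6) applies with $h=\ell$ and yields

$$S(a-)\ge f(a)-w(\ell)/\ell>c,$$

although $S$ jumps up at $a$. So every maximum interval of $S$ lies within $2\delta_n$ of a local maximum $\tau_i$. The same holds for minima.

Fix disjoint closed intervals $U_i\subset(0,1)$ with $\tau_i$ in the interior of $U_i$. For large $n$, every extreme interval lies in some $U_i$ and is of the same type as $\tau_i$. As the maxima and minima of $S$ alternate, $U_i$ contains at most one extreme interval.

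If it contained none, $S^\circ$ would be convex or concave on $U_i$. This is impossible for large $n$, because $|S^\circ-f^\circ|\le\gamma_n\to0$, both properties pass to uniform limits, and $f^\circ$ has neither on $U_i$. The same argument on a fixed interval next to 0 shows that $S$ starts in the same direction as $f$. $\square$

### 4.4 Proof of Theorem 2.2

**Proof of (a), (b) and (e).**
Let $I_i=[a,b]$ have length $\ell$, midpoint $m$ and value $c$. We may suppose that it is a maximum. Drop the index $i$ and put

$$r=|m-\tau|+\ell,\qquad\Delta=r\ell^2+\lambda .$$

By Theorem 2.1, $r\to0$. The definition of $f''(\tau)$ therefore gives

$$f'(t)=-\kappa(t-\tau)+o(r),\qquad t\in[a-\ell,b+\ell]. \tag{10}$$

From (7) with $h=\eta_n\ell$, together with (8), we get for $x=a$ and $x=b$

$$\ell\,|S(x\pm)-f(x)|\le O(\eta_nr\ell^2)+\eta_n\lambda=o(\Delta). \tag{11}$$

In particular $\ell f(a)$ and $\ell f(b)$ both equal $\ell c+o(\Delta)$. Also $\int_a^b(f-c)=2\lambda+o(\lambda)$ by (4) and (8). Integrating (10) over $[a,b]$, first against the constant $\ell$ and then against $m-t$, we find

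$$\kappa(m-\tau)\ell^2=\ell\bigl(f(a)-f(b)\bigr)+o(\Delta)=o(\Delta), \tag{12}$$

$$\frac{\kappa\ell^3}{12}=\int_a^bf-\ell\,\frac{f(a)+f(b)}2+o(\Delta)=2\lambda+o(\Delta). \tag{13}$$

Since $\ell\le r$, (13) shows that $\lambda=O(r\ell^2)$, so $\Delta=O(r\ell^2)$. Then (12) gives $m-\tau=o(r)$, that is, $m-\tau=o(\ell)$. This is (a).

Now $\Delta=O(\ell^3)$, and (13) becomes $\ell^3=(1+o(1))\,24\lambda/\kappa$. This is (b).

Finally, (10), (11) and (a) give

$$f(t)-S(t)=\tfrac12\kappa(t-a)(b-t)+o(\ell^2),\qquad t\in[a,b].$$

The supremum of the absolute value is $(1+o(1))\kappa\ell^2/8$, and (e) follows from (b).

**Proof of (c).**
Let $[a,b]$ be a non-extreme piece. The assumptions on $f$ imply $|f'(t)|\ge\min_i|t-\tau_i|/A$, where the minimum is read as 1 if $k=0$. By (a) and (b), therefore, $|f'|\ge\lambda^{1/3}/A$ on $[a,b]$. We may suppose that $f'>0$ there. Put

$$h(t)=f'(t)^{-2/3}\rho^{1/3}.$$

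As $\lambda^{1/3}$ is of order $n^{-1/6}$, we have, uniformly in $t$ and in the piece,

$$h(t)=O\bigl(n^{-2/9}(\log n)^{1/3}\bigr)=o(f'(t)). \tag{14}$$

By Theorem 2.1, each of $a$ and $b$ is an upward bend or an end of $[0,1]$. Hence $R(a),R(b)\ge0$ by (2) and (3). The function $R+E=S^\circ-f^\circ$ is concave on $[a,b]$, so $R\ge-w(b-a)>-\lambda$ there. All knots in the piece thus lie on the upper side.

Let $[x,x']\subset[a,b]$ have length $u$ and midpoint $m$, and let $t_0$ minimise $f'$ on it. Since $S$ is constant on $(a,b)$, (4) gives

$$\frac{u^2}4f'(t_0)\le\int_x^m(S-f)-\int_m^{x'}(S-f)\le2R(m)-R(x)-R(x')+2w(u). \tag{15}$$

If $x$ and $x'$ are knots, the right side is at most $2w(u)\le A\sqrt{u\rho}$, and so $u\le Ah(t_0)$. By (14) and the boundedness of $f''$ it follows that $f'\le2f'(t_0)$ on $[x,x']$. Hence $u\le Ah(t)$ for every $t\in[x,x']$.

**Proof of (d).**
If the string is side-anchored, both ends of every piece are knots. Otherwise only the first and last pieces can be exceptions. On these $|f'|\ge1/A$ by (8), and the right side of (15) is at most $6\lambda$, so their lengths are at most $A\sqrt\lambda$. With a large enough constant in $\beta_n$, any $t$ in the stated range therefore lies in a non-extreme piece $[a,b]$ with value $S(t)$ whose ends are knots.

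As before take $f'>0$ on this piece, so that $R(a)=R(b)=\lambda$, and put $h=h(t)$. By (9) and (14), $w(h)\le\lambda$. Also $h\le\min(t,1-t)$, because $h\to0$ uniformly and $h\le A\rho^{1/3}\le\beta_n$ in fixed neighbourhoods of 0 and 1. Hence $a+h\le1$ and $b-h\ge0$. Applying (6) at $b$ and (5) at $a$ gives

$$\min_{[b-h,b]}f-\frac{w(h)}h\le S(t)\le\max_{[a,a+h]}f+\frac{w(h)}h .$$

By (c), all the points involved are within $Ah$ of $t$. By (14) and the boundedness of $f''$, $|f'|\le2f'(t)$ at that distance. Thus

$$|S(t)-f(t)|\le Ahf'(t)+A\sqrt{\rho/h}\le Af'(t)^{1/3}\rho^{1/3}.\qquad\square$$

### 4.5 Proof of the negative claims in Section 2.3

This section is not needed for the theorems.

**The centred string.**
Let $f'(0)>0$, and let the first piece $[0,b]$ have value $c$. Then $R(0)=0$ and $R(b)=\lambda$, so by (4) and (8)

$$b\,(c-f(0))\ge\int_0^b(c-f)\ge\lambda/2 .$$

We have seen that $b\le A\sqrt\lambda$, whence $c-f(0)\ge\sqrt\lambda/A$. Near 0, $S$ is non-decreasing and $f$ is Lipschitz. For some constant $\theta>0$ it follows that $S-f\ge\theta\sqrt\lambda$ on $[0,\theta\sqrt\lambda]$. Here $\sqrt\lambda=C^{1/2}n^{-1/4}$ is of larger order than $\rho^{1/3}$.

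**One-sided tails.**
Take $f(t)=t$ and centred errors which are bounded above, with $\mathbf P(\varepsilon_1<-u)$ of exact order $u^{-5/2}$ as $u\to\infty$. They have finite variance and satisfy $\mathbf E\exp(s\varepsilon_1)\le\exp(\mu s^2)$ for some $\mu$ and all $s>0$. With probability tending to one, the bound (9) holds for upward increments of $E$, and $\varepsilon_j<-n^{3/8}$ for some $j$ with $j/n\in[1/3,2/3]$.

Let $[a,b]$ be the piece containing $[(j-1)/n,j/n]$. By Theorem 2.1 and (8), $R(a)=\lambda$. If (d) held, then $b-a\le A\rho^{1/3}$ because $f'=1$, and so

$$-A\rho^{2/3}\le\int_a^{j/n}(S-f)\le E(j/n)-E(a)\le A\rho^{2/3}-n^{-5/8}.$$

This is false for large $n$. $\square$

## References

[1] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions.* Wiley, New York, 1972.

[2] P. Billingsley. *Convergence of Probability Measures.* Wiley, New York, 1968.

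[3] S. Chatterjee. Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041, 2024.

[4] P. L. Davies and A. Kovac. Modality, runs, strings and wavelets. Preprint, March 11, 1999.

[5] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution (with discussion). *Annals of Statistics*, 29:1–65, 2001.

[6] L. Dümbgen and A. Kovac. Extensions of smoothing via taut strings. *Electronic Journal of Statistics*, 3:41–75, 2009.

[7] C. Durot, V. N. Kulikov, and H. P. Lopuhaä. The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Annals of Statistics*, 40:1578–1608, 2012.

[8] D. Ghoshal, S. Goswami, and S. Chatterjee. Limit distribution theory for univariate total variation denoising. arXiv:2612.47023, 2026.

[9] S. Leurgans. Asymptotic distributions of slope-of-greatest-convex-minorant estimators. *Annals of Statistics*, 10:287–296, 1982.

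[10] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 25:387–413, 1997.
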